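# A Complexity Dichotomy for Network Inspection with Heterogeneous Sensors on Hereditary Classes of Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the zero-sum inspection game of McCann and Dahan, in which a defender positions sensors of unequal accuracies against an attacker who targets several network components. They solved the game when the monitoring sets are disjoint. We determine its complexity on every class of networks that is closed under deleting nodes, deleting components and duplicating components, with the accuracies and both players' budgets given as input. The answer depends on six explicit overlap patterns. If the patterns occurring in the class have bounded size, an exact Nash equilibrium can be computed in polynomial time. Otherwise, computing the value is NP-hard, even if the attacker can target only a vanishing fraction of the components. We also solve the game on arbitrary networks when the number of sensors is below a threshold given by a linear program and a local covering number.

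## 1. Introduction

Operators of water, gas and power networks rely on sensors to discover attacks. They can rarely monitor everything, and their devices are seldom equally reliable. They must therefore decide both where to inspect and which device to send to each location.

McCann and Dahan [1] modeled this decision as a zero-sum game whose payoff is the expected number of undetected attacks. They found equilibria in closed form when each component can be monitored from only one node. For overlapping monitoring sets they proposed a set-cover heuristic, and they observed that the running time of exact column generation grew exponentially with the number of sensors. Their work raises a basic question: on which networks can the game be solved exactly and efficiently?

Later exact solutions with imperfect detection also concern nonoverlapping locations [2, 3]. For overlapping monitoring sets and identical perfect sensors, covers and packings give approximate equilibria, which are exact in special cases [4, 5]. When detection depends on the location, the defender's best response is NP-hard, and approximation algorithms are available [6]. Korzhyk, Conitzer and Parr [7] classified security games by the size of the sets that a resource protects. Xu [8] showed that solving a security game with arbitrary payoffs is equivalent to computing best responses, which leaves the complexity of the latter to be decided for each model. To our knowledge, no classification of networks was known for the game of [1].

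We make two contributions. The main one is a complete dichotomy for hereditary classes of networks (Theorem 1). We identify six families of *obstructions*. Each family makes the game NP-hard, and excluding large members of all six makes it solvable in polynomial time. The solvable classes include disjoint networks, nested networks, and others in which a component is monitored from arbitrarily many nodes. The key step is a decomposition of networks without large obstructions, which turns the defender's best response into a shortest path problem whose arc lengths are values of linear assignment problems.

Second, we show that scarcity of sensors removes the difficulty on every network. Below an explicit threshold, the value formula and the cycling strategy of [1] extend to overlapping monitoring sets (Theorem 2).

Several ingredients come from earlier work. Exchanging two components is a classical argument in reliability theory [9], and passing from best responses to equilibria is standard [8, 12]. One of our six reductions restates Product Partition [10]. Three others go through a variant of the product-cost assignment problem that Burkard, Rudolf and Woeginger [11] proved NP-hard. The sampling step of Theorem 2 is a fractional form of the Hajnal–Szemerédi theorem [14], made algorithmic as in [15].

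Section 2 describes the game and states the dichotomy. Section 3 proves its algorithmic half. Section 4 proves its hardness half and treats scarce sensors. Section 5 concludes.

## 2. Problem Description

A *network* consists of a set $V$ of $n$ nodes, a set $E$ of components, and a monitoring set $E_v\subseteq E$ for each $v\in V$. The *watch set* of a component $e$ is $N(e)=\{v: e\in E_v\}$, and $\mathcal H$ denotes the family of distinct watch sets. Monitoring sets and watch sets may be empty. We write $[k]=\{1,\dots,k\}$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

The defender (**P1**) positions $b_1\le n$ sensors at distinct nodes. Sensor $k$ detects an attack in the monitoring set of its node with probability $\lambda_k\in(0,1]$, independently of the other sensors. Simultaneously, the attacker (**P2**) targets a set $T\subseteq E$ of at most $b_2\in[|E|]$ components.

Positioning an idle sensor never hurts **P1**. We therefore add $n-b_1$ dummy sensors of accuracy zero, set $q_k=1-\lambda_k$, and number the sensors so that $q_1\le\dots\le q_n$. A *positioning* is then a bijection $\pi:V\to[n]$. The *miss probability* of a watch set $F$ is

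$$u_\pi(F)=\prod_{v\in F}q_{\pi(v)}.$$

For mixed strategies $\sigma^1$ and $\sigma^2$, **P1** minimizes and **P2** maximizes

$$U(\sigma^1,\sigma^2)=\mathbb E_{\pi\sim\sigma^1,\;T\sim\sigma^2}\Big[\sum_{e\in T}u_\pi(N(e))\Big].$$

The input consists of the network, the two budgets, and rational accuracies written in binary. Computing a Nash equilibrium (NE) means listing the supports and probabilities of both strategies. In particular, it yields the value of the game.

We call a class of networks *hereditary* if it is closed under isomorphism, deleting a node, deleting a component, and *duplicating* a component, that is, adding a component with the same watch set. Such a class restricts how monitoring sets overlap, but not how many components lie in each overlap. Disjoint, laminar and interval monitoring sets all define hereditary classes.

Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_m\}$ be disjoint. The six *obstructions of order $m$* are the following set families, where $i$ ranges over $[m]$.

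| Type | Name | Sets |
|---|---|---|
| 1 | two blocks | $X$ and $Y$ |
| 2 | pairs | $\{x_i,y_i\}$ |
| 3 | complemented pairs | $(X\cup Y)\setminus\{x_i,y_i\}$ |
| 4 | swaps | $\{x_i\}\cup(Y\setminus\{y_i\})$ |
| 5 | block and points | $X$ and the sets $\{y_i\}$ |
| 6 | complemented block and points | $Y$ and the sets $(X\cup Y)\setminus\{y_i\}$ |

A network *contains* an obstruction if $X,Y\subseteq V$ can be chosen so that every listed set equals $F\cap(X\cup Y)$ for some $F\in\mathcal H$. An obstruction contains those of the same type and smaller order. Complementing all sets preserves types 1 and 4, exchanges types 2 and 3, and exchanges types 5 and 6.

**Theorem 1.**

*(a) On networks that contain no obstruction of order $m$, a NE can be computed in time $n^{O(m^3)}$ times a polynomial in the input size.*

*(b) Let $\mathcal C$ be a hereditary class whose networks contain obstructions of arbitrarily large order, and fix $\delta\in(0,1]$. Computing the value of the game on $\mathcal C$ is NP-hard, even when $b_2\le|E|^\delta$. If type 2, 3 or 4 occurs in every order, then the value also has no fully polynomial-time approximation scheme unless P = NP.*

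*Hence, if P ≠ NP, the game is solvable in polynomial time on a hereditary class if and only if the obstructions in the class have bounded order.*

The next example shows what part (a) covers.

**Example 1.** In an obstruction of order $m\ge2$, the sets are pairwise incomparable, and each node lies in some but not all of them.

First, split the nodes into stages $V_1,V_2,\dots$. Suppose that each watch set consists, for some $j$, of $V_1\cup\dots\cup V_{j-1}$ together with one node, or all but one node, of $V_j$. Sets from different stages are nested, so an obstruction must lie within one stage. Every obstruction of order 2 has a set containing exactly two of its four nodes, so none occurs. Disjoint networks and nested networks are special cases.

Second, place nodes $v_1,\dots,v_n$ along a pipeline and fix $d\ge2$. Suppose that each component has a position $i$ such that it is monitored from every node after $v_{i+d}$, from no node up to $v_i$, and from an arbitrary subset of the nodes in between. Incomparable watch sets have positions less than $d$ apart. An obstruction therefore has at most $2d-1$ nodes, and none has order $d$.

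In either case, adding $h$ nodes with arbitrary monitoring sets raises the excluded order by at most $h$. △

## 3. Game-Theoretic Analysis for Networks without Large Obstructions

In this section we prove Theorem 1(a). Fix a network with no obstruction of order $m$. We may assume $m\ge2$. We use the following standard selection fact.

**Lemma 1.** *Suppose that each of $r$ items "spoils" at most $d$ others. Then there are at least $r/(2d+1)$ items none of which spoils another.*

*Proof.* Join two items if either spoils the other. Every subgraph has average degree at most $2d$, so the graph is $(2d+1)$-colorable. Take a largest color class. ∎

The next lemma is the structural core of the dichotomy. It arranges the watch sets in levels. At each level, all but boundedly many nodes fall into an inner group $I_j$ and an outer group $O_j$.

**Lemma 2.** *In polynomial time, one can partition $\mathcal H$ into levels $\mathcal H_1,\dots,\mathcal H_\ell$, and find partitions $V=I_j\cup K_j\cup O_j$ for $j\in[\ell]$, such that:*

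1. *$|K_j|\le44m^3$.*
2. *Every set of a level below $j$ avoids $O_j$, and every set of a level above $j$ contains $I_j$.*
3. *For $F\in\mathcal H_j$, the sets $F\setminus K_j$ and $I_j$ differ in at most one node.*
4. *$I_j\subseteq I_{j+1}$ and $O_{j+1}\subseteq O_j$ for $j<\ell$.*

*Proof.* Since type 1 is excluded, all $F,G\in\mathcal H$ satisfy

$$|F|\le|G|\quad\Longrightarrow\quad|F\setminus G|\le m-1. \tag{1}$$

Indeed, otherwise both $F\setminus G$ and $G\setminus F$ have at least $m$ nodes.

*Step 1: the levels.* Let $G_1$ be a smallest watch set. As long as possible, let $G_{j+1}$ be a smallest watch set of size at least $|G_j|+2m^2$. Put each $F\in\mathcal H$ in a level $j$ for which $|G_j|$ is closest to $|F|$. Then $G_j\in\mathcal H_j$, and the sizes of the sets in $\mathcal H_j$ differ from $|G_j|$ by less than $2m^2$. Sets of lower levels have size at most $|G_j|-m^2$, and sets of higher levels have size at least $|G_j|+m^2$.

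*Step 2: exceptions caused by other levels.* Let $K_j^-$ consist of the nodes outside $G_j$ that belong to a set of a lower level. We claim that $|K_j^-|<2m^2$.

Otherwise, choose $2m^2$ such nodes $y_i$, and for each a lower-level set $F_i\ni y_i$. Say that $i$ spoils $i'\ne i$ if $y_{i'}\in F_i$. By (1), each index spoils at most $m-2$ others. After renumbering, Lemma 1 gives $Y=\{y_1,\dots,y_m\}$ with $F_i\cap Y=\{y_i\}$ for $i\in[m]$. Comparing $F_1,\dots,F_m$ with the largest of them through (1), we get

$$|F_1\cup\dots\cup F_m|\le|G_j|-m^2+(m-1)^2\le|G_j|-m.$$

So $G_j$ contains an $m$-element set $X$ that avoids every $F_i$. On $X\cup Y$, the sets $G_j,F_1,\dots,F_m$ form an obstruction of type 5. This proves the claim.

Let $K_j^+$ consist of the nodes of $G_j$ that are omitted by a set of a higher level. The same argument applied to complements, with type 6 in place of type 5, gives $|K_j^+|<2m^2$.

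*Step 3: exceptions within a level.* By (1) and Step 1, every $F\in\mathcal H_j$ satisfies

$$|F\triangle G_j|\le2m^2+2(m-1)\le3m^2.$$

Greedily choose a maximal family of disjoint pairs of nodes $P_1,\dots,P_r$ such that each $P_i$ lies in $F_i\triangle G_j$ for some $F_i\in\mathcal H_j$. Let $K_j^0$ be their union. By maximality, for every $F\in\mathcal H_j$ the set $F\triangle G_j$ has at most one node outside $K_j^0$.

We claim that $r<21m^3$. Say that $i$ spoils $i'\ne i$ if $F_i\triangle G_j$ meets $P_{i'}$. Each index spoils at most $3m^2$ others. If $r\ge21m^3$, Lemma 1 gives $3m$ indices none of which spoils another. Among the corresponding pairs, $m$ have the same number of nodes in $G_j$. On the union of these $m$ pairs, $F_i$ differs from $G_j$ exactly on $P_i$. This is an obstruction of type 2, 4 or 3, according as the common number is 0, 1 or 2. The claim follows.

*Step 4: the partitions.* Set

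$$K_j=K_j^-\cup K_j^0\cup K_j^+,\qquad I_j=G_j\setminus K_j,\qquad O_j=V\setminus(G_j\cup K_j).$$

Then $|K_j|\le42m^3+4m^2\le44m^3$, and properties 2 and 3 hold by construction.

A node of $I_j$ belongs to every set of level at least $j+1$. It therefore lies in $G_{j+1}$ and in none of the three parts of $K_{j+1}$, so it lies in $I_{j+1}$. Likewise, a node of $O_{j+1}$ belongs to no set of level at most $j$, so it lies in neither $G_j$ nor $K_j$. This proves property 4. ∎

We add two boundary partitions,

$$(I_0,K_0,O_0)=(\emptyset,\emptyset,V),\qquad(I_{\ell+1},K_{\ell+1},O_{\ell+1})=(V,\emptyset,\emptyset).$$

Properties 2 and 4 remain true. Call a positioning $\pi$ *ordered* if $\pi(v)<\pi(v')$ whenever $v\in I_j$ and $v'\in O_j$ for some $j$. The next lemma shows that **P1** needs no other positionings.

**Lemma 3.** *For every positioning $\pi$, there is an ordered positioning $\pi'$ with $u_{\pi'}(F)\le u_\pi(F)$ for all $F\in\mathcal H$.*

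*Proof.* Let $v\in I_j$ and $v'\in O_j$. A watch set that contains $v'$ and omits $v$ cannot be of a level other than $j$, by property 2. It cannot be of level $j$ either, by property 3. Thus every watch set containing $v'$ contains $v$. If $\pi(v)>\pi(v')$, exchanging the two sensors therefore increases no miss probability.

Let $\alpha(v)=\min\{i:v\in I_i\}$. Property 4 gives $\alpha(v)\le j<\alpha(v')$, so the exchange strictly increases $\sum_v\alpha(v)\pi(v)$. Repeated exchanges thus end at an ordered positioning. ∎

**Lemma 4.** *Given rational weights $w_F\ge0$, a positioning that minimizes $\sum_{F\in\mathcal H}w_Fu_\pi(F)$ can be found in time $n^{O(m^3)}$ times a polynomial in the input size.*

*Proof.* By Lemma 3, it suffices to optimize over ordered positionings.

A *state* at index $j$ is an injection $\varphi:K_j\to[n]$. Let $S(\varphi)$ consist of the $|I_j|$ smallest elements of $[n]\setminus\varphi(K_j)$. A positioning $\pi$ is ordered exactly when $\pi(I_j)=S(\pi|_{K_j})$ for every $j$.

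The sets $D_j=I_{j+1}\setminus I_j$, for $0\le j\le\ell$, partition $V$. Let $\varphi$ and $\psi$ be states at indices $j$ and $j+1$ that agree on $K_j\cap K_{j+1}$ and satisfy $S(\varphi)\subseteq S(\psi)$. A *link* from $\varphi$ to $\psi$ is a bijection

$$\tau:D_j\to S(\psi)\setminus S(\varphi)$$

that agrees with $\varphi$ on $D_j\cap K_j$.

By restriction, an ordered positioning gives states $\varphi_0,\dots,\varphi_{\ell+1}$ joined by links $\tau_0,\dots,\tau_\ell$. Conversely, given such a sequence, the union of the links is a bijection $\pi:V\to[n]$ with $\pi(I_j)=S(\varphi_j)$ for all $j$. By property 4, a node $v\in K_j$ belongs to $K_j,K_{j+1},\dots,K_i$ and to $D_i$ for some $i\ge j$. Hence $\pi(v)=\varphi_i(v)=\varphi_j(v)$. So $\pi$ is ordered and has the given states.

We now charge each $F\in\mathcal H_j$ to one link. By property 3, there are three cases.

- If $F\setminus K_j=I_j$, then $\varphi_j$ determines $u_\pi(F)$. Charge $F$ to $\tau_j$.
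- If $F\setminus K_j=I_j\cup\{v\}$ with $v\in O_j$, then $v\notin O_{j+1}$ by property 2. So $v\in K_{j+1}$ or $v\in D_j$, and $u_\pi(F)$ is determined by $\varphi_j$ together with $\varphi_{j+1}(v)$ or $\tau_j(v)$. Charge $F$ to $\tau_j$.
- If $F\setminus K_j=I_j\setminus\{v\}$ with $v\in I_j$, then $v\notin I_{j-1}$ by property 2. So $v\in D_{j-1}$, and the sensors on $F$ are those of $\varphi_j(F\cap K_j)$ and $S(\varphi_j)\setminus\{\tau_{j-1}(v)\}$. Charge $F$ to $\tau_{j-1}$.

Once the two end states of a link are fixed, each term $w_Fu_\pi(F)$ charged to it depends on the value of the link at no more than one node. Finding a cheapest link between two given states is therefore a linear assignment problem.

Form a layered graph on the states, with an arc wherever a link exists and with the cost of a cheapest link as its length. It has at most $|E|+2$ layers of at most $n^{44m^3}$ states each. A shortest path from the first layer to the last gives an optimal positioning. ∎

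*Proof of Theorem 1(a).* The payoff depends on $\sigma^2$ only through the probabilities $w_e$ with which the components are attacked. These vectors form the integral polytope $\{w\in[0,1]^E:w(E)\le b_2\}$, and each can be decomposed into attack plans in polynomial time. The value of the game is thus the optimum of

$$\max\Big\{z\;:\;z\le\sum_{e\in E}w_e\,u_\pi(N(e))\ \text{ for all }\pi,\quad w\in[0,1]^E,\quad w(E)\le b_2\Big\}.$$

The coefficients have polynomial bit length, and Lemma 4 supplies a separation oracle. With polynomially many oracle calls, the ellipsoid method finds an optimal solution and an optimal dual solution of polynomial support [12, Chapter 6]. The former gives an equilibrium attack strategy. The dual multipliers of the positioning constraints form an equilibrium inspection strategy. ∎

## 4. General Case

### 4.1. Hardness in the Presence of Large Obstructions

*Proof of Theorem 1(b).* Some type of obstruction occurs in $\mathcal C$ in every order. By heredity, $\mathcal C$ contains every network on $X\cup Y$ whose watch sets are the sets of that obstruction, with an arbitrary number $w_F\ge1$ of components for each set $F$.

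We first take $b_1=n$ and $b_2=|E|$. The value of the game is then

$$\Phi^*=\min_\pi\Phi(\pi),\qquad\text{where}\quad\Phi(\pi)=\sum_Fw_F\,u_\pi(F).$$

Components are listed individually, so all multiplicities $w_F$ below are polynomially bounded. We specify the sensors by numbers $q_k\in(0,1)$, not necessarily sorted, and write $Z$ for their product. Source instances with fewer than four indices can be solved directly, so we assume $m\ge4$.

**Type 1.** Product Partition asks whether positive integers $c_1,\dots,c_m$ can be split into two groups of equal product. It is NP-hard [10]. Append $c_{m+1}=\dots=c_{2m}=1$, so that the groups may be taken to have equal size. Set $q_k=c_k/(1+\max_ic_i)$ and $w_X=w_Y=1$.

Since $u_\pi(X)u_\pi(Y)=Z$, we have $\Phi(\pi)\ge2\sqrt Z$, with equality exactly when the two products agree. The answer is yes if and only if $(\Phi^*)^2\le4Z$.

**Types 2, 3 and 4.** In Numerical Matching with Target Sums, we are given positive integers $c_1,\dots,c_{2m}$ and $t_1,\dots,t_m$. We ask whether the first $m$ numbers $c_k$ can be paired with the last $m$ so that the sums are $t_1,\dots,t_m$. This problem is strongly NP-complete [13, SP17], so we may take all numbers polynomially bounded.

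Add three times the largest input number to each of $c_{m+1},\dots,c_{2m}$ and to each target. After this shift, two numbers from the same half never sum to a target. Let $C$ be the largest resulting number, and set

$$M=4mC^3,\qquad r_k=1-\frac{c_k}{M},\qquad w_i=M+t_i.$$

For a partition of $[2m]$ into pairs $\{k_i,l_i\}$, let $\Psi=\sum_iw_ir_{k_i}r_{l_i}$. Expanding gives

$$\Psi=\Psi_0+\frac1{2M}\sum_i(c_{k_i}+c_{l_i}-t_i)^2+\frac1{M^2}\sum_it_ic_{k_i}c_{l_i},$$

where

$$\Psi_0=mM+\sum_it_i-\sum_kc_k-\frac1{2M}\Big(\sum_it_i^2+\sum_kc_k^2\Big)$$

does not depend on the pairing. The last term of $\Psi$ lies in $[0,1/(4M)]$. Therefore

$$\begin{aligned}&\text{if the answer is yes, some pairing across the halves has }\Psi\le\Psi_0+\tfrac1{4M};\\&\text{if the answer is no, every pairing has }\Psi\ge\Psi_0+\tfrac1{2M}.\end{aligned}\tag{2}$$

Give the $i$th set of the obstruction multiplicity $w_i$. A positioning defines a pairing through the sensors at $x_i$ and $y_i$.

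For type 2, take $q_k=r_k$. Then $\Phi=\Psi$.

For type 3, take $q_k=1/(2r_k)$. Then $\Phi=4Z\Psi$.

For type 4, let $\eta=1/(4m)$. Take $q_k=r_k$ for $k\le m$ and $q_k=\eta/r_k$ for $k>m$, and call the latter sensors *strong*. Each watch set has $m$ nodes, and $r_k\ge1-1/(4m)$. So a watch set holding $s$ strong sensors has miss probability between $\frac34\eta^s$ and $\frac43\eta^s$.

If all strong sensors are on $Y$, then $\Phi\le\frac83mM\eta^{m-1}=\frac23M\eta^{m-2}$. If instead $j\ge1$ of them are on $X$, the number of incidences between strong sensors and watch sets is

$$j+(m-j)(m-1)<m(m-1).$$

Some watch set then holds at most $m-2$ strong sensors, and $\Phi\ge\frac34M\eta^{m-2}$. Optimal positionings thus put all strong sensors on $Y$. The positionings that do so realize exactly the pairings across the halves, and they satisfy $\Phi=\eta^{-1}\big(\prod_{k>m}q_k\big)\Psi$.

In all three cases, (2) decides the source instance. Since $\Psi\le2mM$, the relative gap in (2) is inverse polynomial. This also rules out a fully polynomial-time approximation scheme unless P = NP.

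**Types 5 and 6.** Partition [13] asks, for positive integers $c_1,\dots,c_m$, whether $\sum_is_ic_i=0$ for some signs $s_i\in\{-1,1\}$. Set

$$C=\sum_ic_i\ge m,\qquad\varepsilon=\frac1{100C^3},\qquad\rho_i=1+\varepsilon c_i,\qquad M=m^2.$$

Take the obstruction of order $m+1$, and delete $y_{m+1}$ and the set indexed by $m+1$. Now $|X|=m+1$ and $|Y|=m$. We use two sensors for each $i\in[m]$ and one extra sensor, numbered 0.

For type 5, give $\{y_i\}$ multiplicity $w_i=M+i$, and give $X$ multiplicity $12M$. The two sensors for $i$ have $q=(M/w_i)\rho_i^{\pm1}$, and

$$q_0=\frac1{12}\prod_i\frac{w_i}M<\frac14.$$

Define $\theta_i=w_iq_{\pi(y_i)}/M$ and $A=M$.

For type 6, give $(X\cup Y)\setminus\{y_i\}$ multiplicity $w_i=M-i$, and give $Y$ multiplicity 1. The two sensors for $i$ have $q=(w_i/M)\rho_i^{\pm1}$, and

$$q_0=\frac1M\prod_i\frac M{w_i}\le\frac16.$$

Define $\theta_i=w_i/(Mq_{\pi(y_i)})$ and $A=MZ$.

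The bounds on $q_0$ follow from $\sum_ii/M\le5/8$. The other sensors have $q<1$ because $\varepsilon c_i<1/M$.

In both cases, the $i$th watch set contributes $A\theta_i$ to $\Phi$. By the choice of $q_0$, the remaining watch set contributes $A/\prod_i\theta_i$. Put $z_i=\ln\theta_i$ for $i\in[m]$, $z_0=-\sum_{i=1}^mz_i$, and $g(z)=e^z-1-z$. Then

$$\frac{\Phi(\pi)}A=m+1+\sum_{i=0}^mg(z_i).\tag{3}$$

The function $g$ is nonnegative and increases away from zero. On $[-1,1]$ it satisfies $|g(z)-z^2/2|\le|z|^3/4$. We claim that the answer is yes exactly when the sum in (3) can be made at most

$$R=\frac{\varepsilon^2}2\sum_{i=1}^mc_i^2+\frac{\varepsilon^2}4.$$

Note that $R\le\varepsilon^2C^2\le10^{-4}m^{-4}$.

Call $\pi$ *proper* if each $y_i$ holds one of the two sensors for $i$. If $y_i$ holds sensor 0, then $|z_i|\ge\ln2$. If it holds a sensor for some $j\ne i$, then

$$|z_i|\ge\Big|\ln\frac{w_i}{w_j}\Big|-\varepsilon C\ge\frac1{2m^2}-\frac1{100m^2}\ge\frac1{3m^2}.$$

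Either way $g(z_i)\ge1/(36m^4)>R$. Only proper positionings can therefore meet the threshold.

A proper positioning has $z_i=s_i\ln\rho_i$ for $i\in[m]$, and every sign vector $s$ arises. Put $\gamma_i=s_ic_i$ for $i\in[m]$, $\gamma_0=-\sum_{i=1}^ms_ic_i$, and $c_0=C$. For $0\le i\le m$, we have

$$|z_i|\le\varepsilon c_i,\qquad|z_i-\varepsilon\gamma_i|\le\tfrac12\varepsilon^2c_i^2.$$

It follows that $|g(z_i)-\frac12\varepsilon^2\gamma_i^2|\le\frac34\varepsilon^3c_i^3$. Summing over $i$,

$$\Big|\sum_{i=0}^mg(z_i)-\frac{\varepsilon^2}2\Big(\sum_{i=1}^mc_i^2+\gamma_0^2\Big)\Big|\le\frac32\varepsilon^3C^3<\frac{\varepsilon^2}8.$$

As $\gamma_0$ is an integer, the sum in (3) is at most $R$ exactly when $\gamma_0=0$. This proves the claim. All accuracies and the threshold $A(m+1+R)$ are rationals of polynomial bit length.

**Small attack budgets.** In any of these instances, let $F^*$ be a watch set of largest multiplicity. Keep $b_2$ unchanged, and duplicate components with watch set $F^*$ until $|E|\ge b_2^{1/\delta}$. The network stays in $\mathcal C$ and has polynomial size. The value is still at least $\Phi^*$, so the lower bounds for no-instances remain valid.

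For a yes-instance, it suffices to find a positioning that meets the threshold and gives $F^*$ the smallest miss probability. The new components are then of no use to **P2** against that positioning.

In types 1–4, permuting nodes can exchange the miss probabilities of any two watch sets while fixing the others. Moving the smallest one to $F^*$ does not increase $\Phi$.

In types 5 and 6, a proper positioning has $|\ln(w_Fu_\pi(F)/A)|\le1/(100m^2)$ for every $F$. Also $\ln(w_{F^*}/w_F)\ge1/(2m^2)$ for $F\ne F^*$. So $F^*$ already has the smallest miss probability. ∎

The hardness of these six families comes from heterogeneity. With a fixed number of distinct accuracies, a best response on an obstruction can be found in polynomial time. One enumerates how many pairs $(x_i,y_i)$ receive each combination of accuracies, and then matches the pairs to the weights by sorting.

When each component is monitored from boundedly many nodes, the dichotomy says that the case solved in [1] is essentially the only solvable one.

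**Corollary 1.** *Assume P ≠ NP. Let $\mathcal C$ be a hereditary class whose watch sets have size at most a constant $f$. The game on $\mathcal C$ is solvable in polynomial time if and only if there is a constant $d$ such that, in every network of $\mathcal C$, deleting at most $d$ nodes makes the monitoring sets disjoint.*

*Proof.* After $d$ nodes are deleted from an obstruction of order $d+2$, some set still has two nodes. So if $d$ exists, Theorem 1(a) applies.

Otherwise, in each network take a maximal family of disjoint pairs of nodes, each contained in a watch set. Deleting their union makes the monitoring sets disjoint, so the number $r$ of pairs is unbounded over $\mathcal C$. The watch set chosen for one pair meets at most $f$ other pairs. Lemma 1 gives an obstruction of type 2 and order at least $r/(2f+1)$, and Theorem 1(b) applies. ∎

**Example 2.** In [1], several sensors at one location are modeled by copies of a node. Doubling each node of a disjoint network gives type 2. Thus allowing two sensors per location already makes the disjoint game NP-hard.

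With three copies, approximating the value within a factor $2^n$ is NP-hard, even for $b_2=1$. To see this, take an instance $c_1,\dots,c_{3m}$ of the strongly NP-complete 3-Partition problem [13], with sum $mB$. Use $m$ components whose watch sets are disjoint triples, and set $q_k=2^{-2nc_k}$ with $n=3m$. If the numbers split into triples of sum $B$, the value is at most $2^{-2nB}$. Otherwise every positioning has a triple of sum at most $B-1$, and a uniform attack secures at least $2^{-2nB}\cdot4^n/m$. △

### 4.2. Exact Equilibria when Sensors Are Scarce

The reductions above use many sensors. We now show that sufficiently few sensors can be coordinated exactly on any network. As in [1], assume that all monitoring sets and watch sets are nonempty.

For $x\in\mathbb R_{\ge0}^V$, let $h(x)$ be the sum of the $b_2$ smallest numbers $x(N(e))$, $e\in E$. Let $\Delta(V)$ be the set of probability vectors on $V$. By the minimax theorem,

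$$\nu:=\max_{\mu\in\Delta(V)}h(\mu)=\min\Big\{\max_{v\in V}w(E_v)\;:\;w\in[0,1]^E,\ w(E)=b_2\Big\}.\tag{4}$$

Both sides are linear programs of polynomial size, and $\nu>0$. Fix optimal solutions $\mu$ and $w$. Define $k^*$ so that $1/k^*$ is the $b_2$-th smallest number $\mu(N(e))$.

Let $\Omega(v)=\{v':E_{v'}\cap E_v\ne\emptyset\}$ and $R_v=\bigcup_{v'\in\Omega(v)}E_{v'}$. A *fractional cover* of $R_v$ is a vector $x\ge0$ with $x(N(e))\ge1$ for all $e\in R_v$. The *local covering number* $\kappa$ is the least number such that every $R_v$ has a fractional cover of total weight at most $\kappa$.

**Theorem 2.** *If $b_1\le k^*/\kappa$, then the value of the game is*

$$b_2-\nu\sum_{k=1}^{b_1}\lambda_k,$$

*and a NE can be computed in polynomial time. In this NE, each sensor occupies node $v$ with probability $\mu_v$, and no component is ever monitored by two sensors.*

*Proof.* We first show that

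$$\mu(\Omega(v))\le\frac\kappa{k^*}\le\frac1{b_1}\qquad\text{for all }v\in V.\tag{5}$$

Let $x=k^*\mu$, and suppose that $x(\Omega(v))>\kappa$. Set $x$ to zero on $\Omega(v)$, and add a fractional cover of $R_v$ of weight at most $\kappa$. The resulting vector $x'$ has smaller total weight and satisfies $x'(N(e))\ge\min\{1,x(N(e))\}$ for all $e$. The $b_2$ smallest numbers $x(N(e))$ are at most 1, so $h(x')\ge h(x)>0$. Normalizing $x'$ contradicts the optimality of $\mu$. This proves (5).

Call a set of $b_1$ nodes *separated* if their monitoring sets are pairwise disjoint. We claim that $b_1\mu$ is a convex combination of indicator vectors of separated sets.

Given $c\in\mathbb R^V$, repeatedly pick a remaining node $v$ of largest $c_v$ and discard $\Omega(v)$. By (5), the $\mu$-mass discarded before the $i$th pick is at most $(i-1)/b_1$. So $b_1$ picks are possible, and they form a separated set $S$.

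List the nodes by decreasing $c_v$, and give them consecutive half-open subintervals of $[0,1)$ of lengths $\mu_v$. Let $f$ equal $c_v$ on the interval of $v$. The nodes with $c_v\ge f(s)$ have mass greater than $s$, so the $i$th pick has value at least $f((i-1)/b_1)$. Since $f$ is nonincreasing,

$$c(S)\ge\sum_{i=1}^{b_1}f\Big(\frac{i-1}{b_1}\Big)\ge b_1\int_0^1f(s)\,ds=b_1\sum_vc_v\mu_v.$$

Hence the following system in $(c,\gamma)$ is infeasible:

$$c(S)\le\gamma\ \text{ for all separated }S,\qquad b_1\sum_vc_v\mu_v\ge\gamma+1.$$

Moreover, the greedy procedure finds a violated constraint at any point satisfying the last inequality. The ellipsoid method therefore produces polynomially many separated sets for which the system is already infeasible. By Farkas' lemma, $b_1\mu$ lies in the convex hull of their indicator vectors, and a linear program finds the coefficients.

**P1** draws a separated set with these probabilities and assigns her sensors to it by a uniformly random cyclic shift, as in [1, Lemma 1]. Write $\Lambda=\sum_k\lambda_k$. No component is monitored twice, so an attack on $e$ is detected with probability exactly $\Lambda\mu(N(e))$. Thus **P2** obtains at most $b_2-\Lambda\nu$.

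Conversely, let **P2** attack with the marginals $w$ from (4). Wherever sensor $k$ is positioned, it detects at most $\lambda_k\nu$ attacks in expectation. So **P2** secures at least $b_2-\Lambda\nu$, and the two strategies form a NE. ∎

For disjoint monitoring sets, $\kappa=1$, and $\mu$ can be chosen so that $k^*$ is the index defined in [1]. Theorem 2 then recovers the case $b_1\le k^*$ of their result. For $b_2=1$, the number $k^*$ is the minimum weight of a fractional cover of $E$.

The local covering number is also small in geometric settings. Intervals on a line have $\kappa\le3$. Suppose next that the nodes and the components are the same finite set of points in the plane, and that each node monitors all points within distance $r$. Then $R_v$ lies in a disk of radius $3r$. A maximal subset of $R_v$ with pairwise distances greater than $r$ covers $R_v$, and it has at most 49 points by an area comparison. Hence $\kappa\le49$.

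## 5. Conclusion

We classified the complexity of the inspection game with heterogeneous sensors on all hereditary classes of networks. Six obstruction families separate the polynomial-time cases from the NP-hard ones. We also obtained exact equilibria on arbitrary networks when $b_1\le k^*/\kappa$.

The dichotomy treats the accuracies and both budgets as input. Its hard instances have as many sensors as nodes, and those of types 5 and 6 use accuracies of polynomially many bits. It does not classify the game for a fixed attack budget such as $b_2=1$, and it does not determine which hard classes admit approximation schemes. These questions remain open, as does the best possible dependence on $m$ in Theorem 1(a).
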